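\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{An Elementary Proof of the Lower Bound for\\ Learning Mixed Unitary Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tu and Jiang proved that learning the weights of a mixed unitary channel to mean-square error $\varepsilon^2$ takes $\Omega\bigl(\frac{r}{kd\varepsilon^2}\bigr)$ samples as $\varepsilon\to0$. Here $r$ is the number of unitaries, $d$ is the dimension of the probe, and $k$ is the number of concatenations. We give a short proof from Laplace's rule of succession, the inequality $\rho\le I$, and Cauchy--Schwarz. It takes no derivatives and treats all $k$ at once. It also gives more: $\frac{r}{36d\varepsilon^2}$ samples are necessary for every $k$ and every $\varepsilon^2\le\frac{1}{12r}$. Separately, we reprove their matching upper bound for random mixed unitary channels.
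\end{abstract}

\tableofcontents

\section{Introduction}

A quantum channel can be observed only by sending states through it and measuring what comes out. Quantum learning theory asks how many uses of the channel this takes, and which resources reduce that number. Two natural resources are an \emph{ancilla}, which enlarges the probe, and \emph{concatenation}, which passes one probe through the channel several times. Their role is best understood for Pauli channels, where an ancilla can save an exponential factor~\cite{chen2022,chen2024}.

Tu and Jiang~\cite{tu2025} extended this study to the \emph{mixed unitary channel}
\begin{equation}\label{eq:channel}
    \Lambda(\rho)=\sum_{a=1}^r\theta_a\,U_a\rho\,U_a^\dagger ,
\end{equation}
in which the learner knows the unitaries and must estimate the weights $\theta$. Their main theorem~\cite[Theorem~2]{tu2025} concerns independent, identically distributed rounds, each with a $d$-dimensional probe and at most $k$ channel uses. It states that, in the regime $\varepsilon\to0$, worst-case mean-square error $\varepsilon^2$ requires
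\begin{equation}\label{eq:tj}
    N=\Omega\!\left(\frac{r}{kd\varepsilon^2}\right)
\end{equation}
channel uses.

Their proof computes the Fisher information matrix of one measurement and bounds its trace at the uniform distribution. Concatenation is treated as a second case, through an effective channel of rank $r^k$ and the spectrum of the Jacobian of $\theta\mapsto\theta^{\otimes k}$. A continuity argument and the matrix van Trees inequality~\cite{gill1995} then turn the trace bound into Eq.~\ref{eq:tj}.

In this work we replace these steps by two short lemmas about one random vector $S$, which records how far the numbers of times the unitaries were applied deviate from what the weights predict. The first lemma forces any accurate estimate to be correlated with $S$. The second says that measurements of a $d$-dimensional probe reveal little about $S$. The Cauchy--Schwarz inequality then gives
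\begin{equation}
    \varepsilon^2\ \ge\ \frac{r-1}{9Nd+3r^2}.
\end{equation}
Beyond the basic rules of expectation, the only fact we quote is the mean of a Beta distribution. Concatenation needs no separate argument, because variances of independent variables add. As a result the factor $k$ in Eq.~\ref{eq:tj} disappears, and the bound holds for every $N$.

The ingredients have precedents. The estimate $\Tr(E\rho)\le\Tr E$ is also how the dimension enters in~\cite{tu2025}. Our first lemma is a form of the identity behind the fingerprinting lemma of differential privacy~\cite{bun2016,steinke2017}. There it is proved by differentiation and integration by parts, whereas we read it off from the rule of succession. Our second lemma is a quantum counterpart of a bound of Barnes, Han and \"Ozg\"ur~\cite[Theorem~1]{barnes2019} for samples compressed to a few bits, which they combine with the van Trees inequality. The pairing of labels in our prior is the one used by Paninski~\cite{paninski2008}, and our last step is modelled on the Cauchy--Schwarz step in the proof of the van Trees inequality. Our contribution is to combine these ideas into a direct proof, with no information matrix and no regularity conditions.

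Among other related work, the classical problem with several samples per message, which is the analogue of concatenation, is treated in~\cite{acharya2021}. Weights of mixtures of known quantum states are estimated in~\cite{devicente2009}. Kwon, Lie and Jiang~\cite{kwon2026} develop the Fisher-information approach further, obtaining $(\varepsilon,\delta)$ bounds for maximum-likelihood estimators.

After fixing notation, we describe the model and prove the lower bound. The whole proof is in Sections~\ref{sec:model} and~\ref{sec:lower}. Section~\ref{sec:random}, which is independent of it, shows that random channels attain the bound.

\section{Notation}

\begin{itemize}
    \item $r\ge2$: the rank, that is, the number of unitaries in Eq.~\ref{eq:channel}. We put $s=\lfloor r/2\rfloor$.
    \item $\Theta$: the set of probability vectors $\theta\in\mathbb{R}^r$.
    \item $d_\Lambda$: the dimension on which the channel acts.
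    \item $d$: the dimension of the probe, ancilla included.
    \item $k_i$: the number of channel uses in round $i$. The number of samples is $N=\sum_i k_i$.
    \item $X=(X_i)$: the measurement outcomes, and $\tilde\theta=\tilde\theta(X)\in\mathbb{R}^r$: the estimate.
    \item $e_j$: the standard basis vectors, and $\mathbf{1}$: the all-ones vector.
    \item $\|\cdot\|$: the Euclidean norm of a vector or the operator norm of a matrix.
\end{itemize}

\section{Main Results}

We work with the \emph{independent one-measurement-per-state} (IOMS) protocols of~\cite{tu2025}. Such a protocol is a sequence of rounds fixed in advance. Round $i$ prepares a $d$-dimensional probe and applies $\Lambda\otimes\operatorname{id}$ to it $k_i$ times, with known unitaries in between. It then measures a POVM, records the outcome $X_i$, and discards the probe. The rounds need not be identical, and the estimator may be biased.

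We write outcomes as if they were discrete. For a general POVM $E$, sums over outcomes become integrals against the measure $\Tr E(\mathrm{d}x)$, whose total mass is $d$. Our proof bounds the error averaged over one fixed prior, so randomized protocols and estimators are covered by conditioning on their random seed.

\subsection{Definition of the Hidden Labels}\label{sec:model}

Each use of $\Lambda$ draws a label $a$ with probability $\theta_a$, independently of the other uses, and applies $U_a$. Let $A_i$ be the list of labels drawn in round $i$, and let $A=(A_i)$. Given $A_i$, the probe just before the measurement is in a state $\rho_{A_i}$ that does not depend on $\theta$. Thus $X$ depends on $\theta$ only through $A$.

Every state satisfies $\rho\le I$. So, if $\{E_x\}$ is the POVM of round $i$,
\begin{equation}\label{eq:born}
    \Pr(X_i=x\mid A_i)=\Tr(E_x\rho_{A_i})\le\Tr E_x,
    \qquad
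    \sum_x\Tr E_x=d .
\end{equation}
This is the only quantum inequality in the proof.

We choose the weights so that drawing a label amounts to picking one of $s$ coins uniformly at random and tossing it.

\begin{definition}[Prior and fluctuation vector]\label{def:prior}
Let $b$ be uniform on $[-1,1]^s$, and set
\begin{equation}
    \theta_{2j-1}=\frac{1+b_j}{2s},\qquad
    \theta_{2j}=\frac{1-b_j}{2s}\qquad(1\le j\le s),
\end{equation}
with $\theta_r=0$ if $r$ is odd.\footnote{The mean-square error is a polynomial in $\theta$, so its supremum is the same over $\Theta$ and over the interior of $\Theta$.}
To each channel use attach the vector
\begin{equation}
    \xi=\begin{cases}
        (+1-b_j)\,e_j & \text{if its label is } 2j-1,\\
        (-1-b_j)\,e_j & \text{if its label is } 2j.
    \end{cases}
\end{equation}
Let $S_i\in\mathbb{R}^s$ be the sum of these vectors over round $i$, and let $S=\sum_iS_i$.
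\end{definition}

Given $b$, the vectors $\xi$ are independent and have mean zero. A $\pm1$ coin with mean $b_j$ has variance $1-b_j^2$. Hence, for every unit vector $v\in\mathbb{R}^s$,
\begin{equation}\label{eq:var}
    \E[S_i\mid b]=0,\qquad
    \E\bigl[\langle v,S_i\rangle^2\mid b\bigr]
    =\frac{k_i}{s}\sum_{j=1}^s v_j^2(1-b_j^2)\le\frac{k_i}{s}.
\end{equation}

\subsection{Sample Complexity Lower Bound}\label{sec:lower}

We first show that the learner's best prediction of $S$ equals its best prediction of $2b$. We then show that $S$ is hard to predict, even when $b$ is known. The theorem follows by comparing the two statements.

\begin{lemma}\label{lm:laplace}
We have $\E[\,2b-S\mid X\,]=0$.
\end{lemma}

\begin{proof}
Let $h_j$ and $t_j$ count the occurrences of the labels $2j-1$ and $2j$ in $A$. By definition,
\begin{equation}\label{eq:counts}
    2b_j-S_j=(h_j+t_j+2)\,b_j-(h_j-t_j).
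\end{equation}
Given $A$, the density of $b$ is proportional to $\prod_j(1+b_j)^{h_j}(1-b_j)^{t_j}$. So $(1+b_j)/2$ has the $\operatorname{Beta}(h_j+1,t_j+1)$ distribution, whose mean is $(h_j+1)/(h_j+t_j+2)$. This is Laplace's rule of succession, and it says that
\begin{equation}
    \E[b_j\mid A]=\frac{h_j-t_j}{h_j+t_j+2}.
\end{equation}
Therefore Eq.~\ref{eq:counts} has mean zero given $A$. Since $X$ is independent of $b$ given $A$, it has mean zero given $(A,X)$, and hence given $X$.
\end{proof}

The next lemma is where the dimension of the probe enters.

\begin{lemma}\label{lm:dimension}
The vector $\mu=\E[S\mid b,X]$ satisfies $\E[\mu\mid b]=0$ and $\E\|\mu\|^2\le Nd/s$.
\end{lemma}

\begin{proof}
We condition on $b$ throughout. Consider round $i$ and an outcome $x$ of positive probability. Put $\mu_i(x)=\E[S_i\mid X_i=x]$, and choose a unit vector $v$ with $\langle v,\mu_i(x)\rangle=\|\mu_i(x)\|$. The square of a mean is at most the mean of the square, so Eqs.~\ref{eq:born} and~\ref{eq:var} give
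\begin{equation}
\begin{split}
    \Pr(X_i=x)\,\|\mu_i(x)\|^2
    &\le\Pr(X_i=x)\,\E\bigl[\langle v,S_i\rangle^2\mid X_i=x\bigr]\\
    &=\E\bigl[\langle v,S_i\rangle^2\,\Pr(X_i=x\mid A_i)\bigr]
    \le\frac{k_i}{s}\Tr E_x .
\end{split}
\end{equation}
Summing over $x$ yields $\E\|\mu_i(X_i)\|^2\le k_id/s$.

The pairs $(S_i,X_i)$ are independent. Hence $\mu=\sum_i\mu_i(X_i)$ is a sum of independent vectors, each of mean $\E S_i=0$, and $\E\|\mu\|^2\le\sum_ik_id/s=Nd/s$.
\end{proof}

Intuitively, each channel use adds at most one unit of variance to $S$, spread over $s$ directions, and the measurement captures at most $d$ directions' worth of it. We can now prove the lower bound.

\begin{theorem}\label{th:main}
Let $U_1,\dots,U_r$ be any unitaries. Suppose that an IOMS protocol with probe dimension $d$ and $N$ channel uses achieves
\begin{equation}
    \sup_{\theta\in\Theta}\E_\theta\|\tilde\theta-\theta\|^2\le\varepsilon^2 .
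\end{equation}
Then, whatever the number of concatenations,
\begin{equation}\label{eq:main}
    \varepsilon^2\ge\frac{r-1}{9Nd+3r^2}.
\end{equation}
In particular,
\begin{equation}\label{eq:samples}
    N\ge\frac{r}{36\,d\,\varepsilon^2}
    \qquad\text{whenever}\qquad
    \varepsilon^2\le\frac1{12r}.
\end{equation}
\end{theorem}

\begin{proof}
Draw $\theta$ as in Definition~\ref{def:prior}, and estimate $b_j=s(\theta_{2j-1}-\theta_{2j})$ by $\tilde b_j=s(\tilde\theta_{2j-1}-\tilde\theta_{2j})$. Then $\E\|b-\tilde b\|^2\le2s^2\varepsilon^2$, while $\E\|b\|^2=s/3$.

Put $W=2b-\mu$. Lemma~\ref{lm:laplace} gives $\E[W\mid X]=\E[2b-S\mid X]=0$, so $\E\langle\tilde b,W\rangle=0$. Lemma~\ref{lm:dimension} gives $\E\langle b,\mu\rangle=0$. Consequently
\begin{equation}
    \E\langle b-\tilde b,W\rangle=2\,\E\|b\|^2=\frac{2s}{3},
    \qquad
    \E\|W\|^2=4\,\E\|b\|^2+\E\|\mu\|^2\le\frac{4s}{3}+\frac{Nd}{s}.
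\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}
    \frac{4s^2}{9}\le2s^2\varepsilon^2\left(\frac{4s}{3}+\frac{Nd}{s}\right),
    \qquad\text{that is,}\qquad
    \varepsilon^2\ge\frac{2s}{9Nd+12s^2}.
\end{equation}
Since $r-1\le2s\le r$, this proves Eq.~\ref{eq:main}. If $\varepsilon^2\le1/(12r)$, then
$9Nd\varepsilon^2\ge r-1-3r^2\varepsilon^2\ge r/2-r/4$,
which is Eq.~\ref{eq:samples}.
\end{proof}

As $k\ge1$, Eq.~\ref{eq:samples} contains the theorem of Tu and Jiang, Eq.~\ref{eq:tj}. Their limit $\varepsilon\to0$ is replaced by an explicit threshold that does not depend on the protocol.

\subsection{Learning Random Mixed Unitary Channels}\label{sec:random}

The second result of Tu and Jiang~\cite[Theorem~3]{tu2025} is that the lower bound is attained for $r=d_\Lambda^2$ independent Haar-random unitaries. Their argument uses a Lipschitz estimate, in the proof of their Lemma~5, that holds the measurement fixed although it varies with the unitaries. For completeness we give a different argument, which needs no such estimate. We do not claim that this part is shorter than theirs, and our constant is larger.

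We use their estimator. Let $\psi$ be the maximally entangled state, so that $d=d_\Lambda^2=r$. Let $\Psi$ be the matrix with columns $\psi_a=(U_a\otimes I)\psi$, and let $G=\Psi^\dagger\Psi$. Thus $G_{ac}=\Tr(U_a^\dagger U_c)/d_\Lambda$. Each round sends half of $\psi$ through the channel once and performs the pretty good measurement~\cite{hausladen1994},
\begin{equation}
    E_a=(\Psi\Psi^\dagger)^{-1/2}\,\psi_a\psi_a^\dagger\,(\Psi\Psi^\dagger)^{-1/2},
\end{equation}
on the span of the $\psi_a$. Since $\Psi^\dagger(\Psi\Psi^\dagger)^{-1/2}\Psi=\sqrt G$, the outcome has distribution $K\theta$, where $K_{ac}=|(\sqrt G)_{ac}|^2$. The estimate is $\tilde\theta=K^{-1}\hat p$, where $\hat p$ is the empirical distribution of the $N$ outcomes.

We need a lower bound on $\lambda_{\min}(K)$. The first step removes the square root.

\begin{lemma}\label{lm:root}
Let $H_{ac}=|G_{ac}|^2$. Then $\lambda_{\min}(K)\ge\lambda_{\min}(H)/\|G\|$.
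\end{lemma}

\begin{proof}
Let $y\in\mathbb{R}^r$ and $Y=\operatorname{diag}(y)$. The quantity $\Tr(YPYQ)$ is increasing in each of the positive semidefinite matrices $P$ and $Q$. Applying $G\le\|G\|^{1/2}\sqrt G$ twice gives
\begin{equation*}
    y^\top Hy=\Tr(YGYG)\le\|G\|\Tr(Y\sqrt G\,Y\sqrt G)=\|G\|\,y^\top Ky. \qedhere
\end{equation*}
\end{proof}

To control $H$ and $G$ we quote two facts from random matrix theory.
\begin{itemize}
    \item[(i)] A Haar unitary $U$ of size $d_\Lambda$ satisfies $\E|\Tr U|^{2p}=p!$ for all integers $1\le p\le d_\Lambda$~\cite{diaconis1994}.
    \item[(ii)] An $r\times r$ matrix $R$ of independent real standard Gaussians satisfies $\Pr(\|R\|\ge2\sqrt r+t)\le e^{-t^2/2}$ for all $t>0$~\cite[Theorem~II.13]{davidson2001}.
\end{itemize}

\begin{lemma}\label{lm:haar}
With probability tending to $1$ as $d_\Lambda\to\infty$, we have $\lambda_{\min}(H)\ge1/5$ and $\|G\|\le18$.
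\end{lemma}

\begin{proof}
Write
\begin{equation}
    H=\Bigl(1-\frac1r\Bigr)I+\frac1r\mathbf{1}\mathbf{1}^\top+B,
    \qquad
    B_{aa}=0,\qquad
    B_{ac}=\frac{|\Tr(U_a^\dagger U_c)|^2-1}{r}\quad(a\ne c).
\end{equation}
By (i), $|\Tr U|^2$ converges in distribution and in all moments to a standard exponential variable. So $\bigl||\Tr U|^2-1\bigr|$ has bounded fourth moment, and its mean tends to $2/e<3/4$. For fixed $a$, the matrices $U_a^\dagger U_c$ with $c\ne a$ are independent and Haar distributed. The row sum $\sum_c|B_{ac}|$ therefore has mean tending to $2/e$ and fourth central moment $O(r^{-2})$. By Markov's inequality and a union bound, all $r$ row sums are at most $3/4$ with probability $1-O(1/r)$. As $B$ is symmetric, this gives $\|B\|\le3/4$. Hence $\lambda_{\min}(H)\ge1/4-1/r\ge1/5$ for large $r$.

For $\|G\|$ we use the standard comparison of Haar unitaries with Gaussian matrices. Let $Z_1,\dots,Z_r$ be independent $d_\Lambda\times d_\Lambda$ matrices with independent circular complex Gaussian entries of variance $1/d_\Lambda$. We realize $U_a$ through the polar decomposition $Z_a=U_a|Z_a|$. By unitary invariance, $U_a$ is Haar distributed and independent of $|Z_a|$, and $\E|Z_a|=\gamma I$ for a scalar $\gamma$. A uniformly chosen singular value $\sigma$ of $Z_a$ has $\E\sigma=\gamma$, $\E\sigma^2=1$ and $\E\sigma^4=2$. H\"older's inequality $\E\sigma^2\le(\E\sigma)^{2/3}(\E\sigma^4)^{1/3}$ gives $\gamma^2\ge1/2$.

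Let $\Gamma$ be the $r\times r$ matrix with columns $(Z_a\otimes I)\psi$. Its entries are independent complex Gaussians of variance $1/r$, and $\E[\Gamma\mid U_1,\dots,U_r]=\gamma\Psi$. Jensen's inequality, followed by (ii) for the real and imaginary parts of $\sqrt{2r}\,\Gamma$, gives
\begin{equation}
    \E\bigl(\gamma\|\Psi\|-2\sqrt2\bigr)_+\le\E\bigl(\|\Gamma\|-2\sqrt2\bigr)_+=O(r^{-1/2}).
\end{equation}
So $\gamma\|\Psi\|\le3$ with probability tending to $1$, and then $\|G\|=\|\Psi\|^2\le18$.
\end{proof}

The two lemmas give the upper bound.

\begin{theorem}\label{th:random}
Let $r=d_\Lambda^2$, and let the unitaries be independent and Haar distributed. With probability tending to $1$ as $d_\Lambda\to\infty$, the estimator above satisfies $\sup_{\theta\in\Theta}\E_\theta\|\tilde\theta-\theta\|^2\le\varepsilon^2$ for all $N\ge90^2/\varepsilon^2$.
\end{theorem}

\begin{proof}
On the event of Lemma~\ref{lm:haar}, Lemma~\ref{lm:root} gives $\|K^{-1}\|\le90$. With $p=K\theta$,
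\begin{equation*}
    \E_\theta\|\tilde\theta-\theta\|^2\le90^2\,\E_\theta\|\hat p-p\|^2
    =\frac{90^2}{N}\sum_ap_a(1-p_a)\le\frac{90^2}{N}. \qedhere
\end{equation*}
\end{proof}

Since $d=r$ here, this matches Theorem~\ref{th:main} up to a constant factor.

\section{Conclusions}

The lower bound for learning mixed unitary channels follows from the rule of succession, the inequality $\rho\le I$, and Cauchy--Schwarz. In this form it holds at finite sample size and does not weaken with concatenation.

\textit{Practical directions.} The proof of Theorem~\ref{th:main} never uses unitarity. It applies unchanged to mixtures of any $r$ known channels, with arbitrary known operations between uses. For such a noise model, an IOMS protocol can reach small error $\varepsilon^2$ with $O(1/\varepsilon^2)$ samples only if $d=\Omega(r)$, however deep its circuits are.

\textit{Theoretical directions.} The bound sees the unitaries only through their number. It would be useful to know which families attain it when $d$ is much smaller than $r$, and what the optimal rate is when $\varepsilon^2$ is much larger than $1/r$.

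\end{document}
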